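# SPURIOUS SWITCHING IN SAMPLE AVERAGE APPROXIMATIONS OF UNCERTAIN LINEAR CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for sample average approximations in optimal control describe the accumulation points of the sampled solutions. We ask whether such points exist. We treat linear time-invariant dynamics with bounded random coefficients, box constraints, a smooth strongly convex terminal cost, and no control penalty, under a quantitative Kalman-type nondegeneracy condition. If no component of the optimal control is bang-bang, then almost surely the sampled minimizers have no $\mathcal L_2$-accumulation point. For large sample size $M$ they are bang-bang, and each component switches $(1+o(1))\log M/(2\log\log M)$ times. The switching times follow the arcsine law when the constraints are inactive at the optimum. For a quadratic cost with a centered, independent, nondegenerate initial state, the same quantity is the sharp threshold for the number of Euler steps: coarser grids give convergent controls, and finer grids give no accumulation point. For a single-input harmonic oscillator with uniformly distributed frequency, isotropic initial noise, and a strictly interior optimum, the number of switches concentrates on two consecutive integers, and we find its asymptotic distribution explicitly.

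**Key words.** optimal control, parameter uncertainty, sample average approximation, bang-bang control, Markov moment problem

**AMS subject classifications.** Primary, 49M25; Secondary, 49K45, 49J30

## 1. Introduction

Phelps, Royset, and Gong [13] approximate the *uncertain optimal control problem* (UOCP) by sample averages. They prove that every $\mathcal L_2$-accumulation point of sampled minimizers is a minimizer of the original problem, and likewise for stationary points. The admissible set is not compact, so these theorems leave a question open. Do the sampled controls accumulate, and what do they look like when they do not?

We study this question for linear dynamics. The problem is to choose a control $u:[0,1]\to[-1,1]^m$ that minimizes

$$J(u)=\mathbb E^P[F(x^u(1,\omega),\omega)],\tag{1.1}$$

where $\omega$ ranges over a complete probability space $(\Omega,\Sigma,P)$ and the state $x^u(t,\omega)\in\mathbb R^n$ solves

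$$\dot x^u(t,\omega)=A(\omega)x^u(t,\omega)+B(\omega)u(t),\qquad x^u(0,\omega)=\iota(\omega).\tag{1.2}$$

Later work obtains strong convergence or compactness of sampled controls from additional structure. For control-affine systems with a strongly convex control penalty, convergence of minimizers is proved in [15], rates for optimal values and critical points in [10], and limit distributions of minimizers in [2]. In [11] the penalty is replaced by a growth condition suited to bang-bang solutions.

Without such structure, the available results concern weak accumulation points and gap functionals [11] and the distribution of optimal values [7]. Singular arcs are computed by sampling in [1], and chattering of computed controls is reported for a nonlinear example in [7]. To our knowledge, the switching structure of sampled solutions has not been determined when the true solution is singular. This case arises, for example, when an ensemble can be steered to its target without saturating the control but its initial state is subject to noise.

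Our results are of three kinds. All assume smoothness and strong convexity of $F$ and a Kalman-type condition (Assumptions 1–2). Let $k_M$ be the largest integer with $k_M!\le\sqrt M$, so that

$$k_M\sim\frac{\log M}{2\log\log M}.$$

First, suppose that no component of the optimal control is bang-bang. Then the sampled minimizers are almost surely eventually bang-bang, with $k_M+O(k_M/\log k_M)$ switches in each component. They have no accumulation point, although their excess cost and the optimality function used for verification in [13] are at most $M^{-1+o(1)}$ in absolute value. For one input this gives a dichotomy: the sampled controls converge if the optimum is bang-bang, and otherwise they do not accumulate. If the constraints are inactive, the switching times have the arcsine distribution in the limit.

Second, for a quadratic cost with a centered, independent, nondegenerate initial state, $k_M$ is the critical number of Euler steps. That a coarse discretization can regularize is classical [12]. Here we locate the threshold. Convergence of the controls on $N\to\infty$ steps requires $M\ge N^{(2-o(1))N}$ samples.

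Third, for the single-input oscillator ensemble of section 7, we determine the asymptotic distribution of the number of switches, with no centering or rescaling.

These results do not contradict [13]. They identify convex problems with unique solutions for which its conclusions about accumulation points are vacuous. We make no claim for nonlinear dynamics or in the presence of a control penalty.

The proofs use several known ideas. Bounding the complexity of an unpenalized estimator by counting the zeros of an analytic gradient is the method of Polyanskiy and Wu [14] for mixture models, where upper bounds involving $\log M/\log\log M$ appear in [6]. The sign arguments and the exponential transform below come from the Markov moment problem [8]. Prolate spheroidal functions were applied to oscillator ensembles by Li [9].

Section 2 states the assumptions. Section 3 estimates the sampling error, and section 4 turns these estimates into information on the switching function. Section 5 proves the first group of results. Section 6 treats Euler's method, and section 7 the oscillator.

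## 2. Formulation of the uncertain control problem

Let

$$\mathbf U=\{u\in\mathcal L_2^m[0,1]\mid u(t)\in[-1,1]^m\text{ for almost every }t\}.$$

A component $u_a$ is *bang-bang* if $|u_a|=1$ almost everywhere, and $u$ is bang-bang if all its components are. If a bang-bang component agrees almost everywhere with a step function, its *switches* are the jumps in $(0,1)$.

Let $\omega_1,\omega_2,\dots$ be independent with law $P$. We write $\mathbb E^M$ for the average over $\omega_1,\dots,\omega_M$, and $\mathbb P,\mathbb E$ for probability and expectation with respect to the sample. We put $X(u)=x^u(1,\cdot)$ and usually suppress $\omega$.

**Problem $B_C$:** Minimize $J(u)=\mathbb E^P[F(X(u))]$ over $\mathbf U$.

**Problem $B_C^M$:** Minimize $J^M(u)=\mathbb E^M[F(X(u))]$ over $\mathbf U$.

ASSUMPTION 1. *The maps $A,B,\iota$ are bounded and measurable. The function $F$ is measurable in $\omega$ and twice continuously differentiable in $x$. On a closed ball containing all terminal states, and uniformly in $\omega$, the functions $F,F_x,F_{xx}$ are bounded, $F_{xx}$ is Lipschitz, and $F_{xx}\succeq\gamma I$ for some $\gamma>0$.*

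Both problems are then convex and have minimizers, since $\mathbf U$ is weakly compact. Variation of constants gives

$$X(u)-X(u')=\sum_{j\ge0}A^jB\,\mu_j(u-u'),\qquad \mu_j(w)=\frac1{j!}\int_0^1(1-t)^jw(t)\,dt,\tag{2.1}$$

with $|\mu_j(u-u')|\le2\sqrt m/j!$. Consequently

$$\nabla J(u)(t)=\sum_{j\ge0}\frac{(1-t)^j}{j!}\,\mathbb E^P[(A^jB)^TF_x(X(u))].\tag{2.2}$$

Fix a minimizer $u^*$ of $J$, and set

$$p^*=F_x(X(u^*)),\qquad Q=F_{xx}(X(u^*)),\qquad K_d=[B,AB,\dots,A^{d-1}B].$$

A vector $v\in\mathbb R^{md}$ is written in blocks $v_0,\dots,v_{d-1}\in\mathbb R^m$, with entries $v_{j,a}$. The letter $C$ denotes constants that may change from line to line.

ASSUMPTION 2. *There is $\alpha\in(0,1)$ such that $\mathbb E^P[(p^{*T}K_dv)^2]\ge\alpha^d|v|^2$ for all $d\ge1$ and $v\in\mathbb R^{md}$.*

This is a quantitative Kalman condition for the ensemble, weighted by the terminal adjoint. The next result verifies it when the adjoint is nondegenerate and a controllable eigenvalue is sufficiently spread out, for instance uniformly on a segment.

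PROPOSITION 2.1. *Let Assumption 1 hold, let $m=1$, and suppose $\mathbb E^P[p^*p^{*T}\mid A,B]\succeq cI$ with $c>0$. Let $\lambda(\omega)\in\mathbb C$ and a unit vector $e(\omega)\in\mathbb C^n$ be measurable, with $e^TA=\lambda e^T$. Suppose the measure $Y\mapsto\mathbb E^P[|e^TB|^2\mathbf 1_{\lambda\in Y}]$ dominates a positive multiple of a probability measure $\nu$ with*
$$\sup_{z\in\mathbb C}\int\log^+\frac1{|\lambda-z|}\,d\nu(\lambda)<\infty .$$
*Then Assumption 2 holds.*

*Proof.* For $v\ne0$, write $q(z)=\sum_jv_jz^j=b\prod_i(z-z_i)$. Since $e^TK_dv=q(\lambda)e^TB$, Jensen's inequality gives

$$\mathbb E^P[(p^{*T}K_dv)^2]\ge c\,\mathbb E^P|K_dv|^2\ge c'\exp\Big(2\int\log|q|\,d\nu\Big).$$

The measure $\nu$ has compact support, so the hypothesis implies $\int\log|\lambda-z|\,d\nu\ge\log(1+|z|)-C$ for all $z$. Finally, $|v|\le|b|\prod_i(1+|z_i|)$. □

The convergence statements in the following proposition are standard; compare [11, Theorem 3.3].

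PROPOSITION 2.2. *Under Assumptions 1–2, the minimizer $u^*$ is unique. Almost surely, every sequence of minimizers $u_M$ of $J^M$ converges weakly to $u^*$. The convergence is strong if $u^*$ is bang-bang.*

*Proof.* By strict convexity, two minimizers have the same terminal state almost surely. For their difference $w$, (2.1) and Assumption 2 give $|(\mu_j(w))_{j<d}|\le C^d/d!$ for every $d$. All moments of $w$ therefore vanish, and $w=0$.

In the weak topology, $\mathbf U$ is compact and metrizable, and the integrand is bounded and continuous. The uniform law of large numbers gives $\sup_{\mathbf U}|J^M-J|\to0$ almost surely, and weak convergence follows. If $u^*$ is bang-bang, then $\|u_M-u^*\|_2^2\le2m-2\langle u_M,u^*\rangle\to0$. □

Our subject is the opposite case.

ASSUMPTION 3. *For each $a\in\{1,\dots,m\}$, the set $\{t\mid |u_a^*(t)|<1\}$ has positive measure.*

On this set the $a$th component of $\nabla J(u^*)$ vanishes almost everywhere. That component is analytic by (2.2), so Assumption 3 implies

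$$\mathbb E^P[(A^jB)^Tp^*]=0\qquad\text{for all }j\ge0.\tag{2.3}$$

## 3. Estimates for the sample average scheme

In this section we show that the sampled minimizer reproduces the low-order moments of $u^*$ but cannot cancel all of the sampling noise.

### 3.1. Preliminary results on polynomials

Let $T_d$ be the Chebyshev polynomial of the first kind. Uniform norms are taken on $[0,1]$.

PROPOSITION 3.1 (Remez; see [3, Chapter 5]). *If $q$ is a real polynomial of degree at most $d$ and $Y\subset[0,1]$ has measure $|Y|>0$, then $\|q\|_\infty\le T_d(2/|Y|-1)\sup_Y|q|$.*

LEMMA 3.2. *Let $W:[0,1]\to[0,1]$ be measurable and not almost everywhere zero. Every real polynomial $q(t)=\sum_{j\le d}q_j(1-t)^j$ satisfies*
$$\sum_j|q_j|\le C^{d+1}\|q\|_\infty,\qquad \|q\|_\infty\le C^{d+1}\int_0^1|q|W.$$
*If $W>0$ almost everywhere, the second factor $C^{d+1}$ can be replaced by $e^{o(d)}$.*

*Proof.* The coefficients of $q$ in the basis $T_j(2t-1)$ are at most $2\|q\|_\infty$ in absolute value. The coefficients of $T_j(2t-1)$ in powers of $1-t$ have absolute sum $T_j(3)\le6^j$. This proves the first bound.

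On $\{W\ge\eta\}$, outside a set of measure at most $\eta$, we have $|q|\le\eta^{-2}\int|q|W$. Apply Proposition 3.1 with $\eta$ small, using $T_d(x)\le(x+\sqrt{x^2-1})^d$ for $x\ge1$. If $W>0$ almost everywhere, the remaining set has measure tending to $1$ as $\eta\to0$. □

PROPOSITION 3.3 (see [4]). *Let $q_i$ be monic polynomials of degrees $d_i\to\infty$ with all zeros in $[0,1]$. If $\limsup\|q_i\|_\infty^{1/d_i}\le1/4$, then their normalized zero counting measures converge weakly to $dt/(\pi\sqrt{t(1-t)})$.*

### 3.2. The sampling error

From now on we write

$$\epsilon=M^{-1/2},\qquad k=k_M,\qquad D=3k,\qquad K=K_D,\qquad h=\lceil\Lambda k/\log k\rceil,$$

where $\Lambda\ge1$ is a constant to be fixed later. Constants $C$ do not depend on $M$, on the sample, or on $\Lambda$. All statements are for sufficiently large $M$. The definition of $k$ gives $\log M\sim2k\log k$, $C^k=M^{o(1)}$, and

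$$\sum_{j\ge D}\frac{C^j}{j!}\le\epsilon^2,\qquad (k-h)!\le\frac{2^ke^{-\Lambda k}}{\epsilon},\qquad\frac1{(k+h)!}\le2^ke^{-\Lambda k}\epsilon.\tag{3.1}$$

Define

$$g_j=\mathbb E^M[(A^jB)^Tp^*],\qquad g=(g_j)_{j<D},\qquad\Gamma=\mathbb E^P[K^TQK].$$

For each component $a$, let $V_a$ be the deterministic space of all $v\in\mathbb R^{mD}$ such that

- $v_{j,b}=0$ unless $j<k-h$, or $b=a$ and $j<k+2mh$;
- $(\Gamma v)_j=0$ for $j<k+h$.

The first condition leaves $m(k+h)+h$ free entries, and the second imposes $m(k+h)$ equations. Hence $\dim V_a\ge h$.

LEMMA 3.4. *Under Assumptions 1–3, there is an event $\mathcal E_M$ of probability at least $1-M^{-2}$ on which the following hold:*

(i) *$|g_j|\le C^{k+j}\epsilon$ for all $j\ge0$.*

(ii) *$\|\mathbb E^M[K^TQK]-\Gamma\|\le C^k\epsilon$.*

(iii) *Each $V_a$ contains a unit vector $v$ with $|v^Tg|\ge C^{-k}\epsilon$.*

*Proof.* The summands of $g_j$ are bounded by $C^{j+1}$ and are centered by (2.3). By Hoeffding's inequality, an entry of $g_j$ exceeds $C^{j+1}(k+j)\epsilon$ in absolute value with probability at most $2e^{-(k+j)^2/2}$. The same argument applies to the $O(k^2)$ entries in (ii), whose summands are bounded by $C^k$. Thus (i) or (ii) fails with probability $O(k^2e^{-k^2/2})=o(M^{-2})$.

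For (iii) we use a Fourier bound in the manner of Esseen [5]. Let $Y$ be the orthogonal projection of $K^Tp^*$ onto $V_a$. It is centered, satisfies $|Y|\le L:=C^k$, and has covariance at least $\alpha^DI$ on $V_a$. Let $Y'$ be an independent copy. Since $\cos x\le1-x^2/4$ for $|x|\le2$, the characteristic function $\Phi$ of $Y$ satisfies

$$|\Phi(\xi)|^2=\mathbb E\cos\big(\xi^T(Y-Y')\big)\le e^{-\alpha^D|\xi|^2/2}\qquad(\xi\in V_a,\ |\xi|\le1/L).$$

Let $Z$ be a standard Gaussian vector in $V_a$, let $\bar Y=\sum_{i\le M}Y(\omega_i)$, and put $b^2=M\alpha^De^{-2k}/2$. Then

$$e^{-1/2}\,\mathbb P(|\bar Y|\le b)\le\mathbb Ee^{-|\bar Y|^2/(2b^2)}\le\mathbb E|\Phi(Z/b)|^M\le(1+e^{2k})^{-h/2}+\mathbb P(|Z|>b/L).$$

The first term is at most $e^{-k^2/\log k}=o(M^{-2})$. The second is also $o(M^{-2})$, because $b/L=M^{1/2-o(1)}$ and $\dim V_a\le3mk$. The projection of $g$ onto $V_a$ is $\bar Y/M$, and $b/M\ge C^{-k}\epsilon$. □

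For a minimizer $u$ of $J^M$, put

$$\Delta=X(u)-X(u^*),\qquad\mu=(\mu_j(u-u^*))_{j<D},\qquad c_j=\mathbb E^M[(A^jB)^TF_x(X(u))].$$

LEMMA 3.5. *Let Assumptions 1–3 hold and let $\Lambda$ be large enough. On $\mathcal E_M$, every minimizer of $J^M$ has the following properties:*

(i) *$\sup_\omega|\Delta-K\mu|\le\epsilon^2$, $\ |\mu|+\sup_\omega|\Delta|\le C^k\epsilon$, and $|\mathbb E^M[p^{*T}\Delta]|\le C^k\epsilon^2$.*

(ii) *$|c_j|\le C^{k+j}\epsilon$ for all $j\ge0$.*

(iii) *Each $V_a$ contains a unit vector $v$ with $|\sum_{j<D}v_j^Tc_j|\ge C^{-k}\epsilon$.*

*Proof.* The first bound in (i) follows from (2.1) and (3.1). Assumptions 1–2 give $\Gamma\succeq C^{-k}I$. By Lemma 3.4(ii) and the boundedness of $Q$, it follows that $\mathbb E^M|K\mu|^2\ge C^{-k}|\mu|^2$. Strong convexity now yields

$$0\ge J^M(u)-J^M(u^*)\ge\mathbb E^M[p^{*T}\Delta]+\tfrac\gamma2\,\mathbb E^M|\Delta|^2\ge g^T\mu+C^{-k}|\mu|^2-C\epsilon^2.$$

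Since $|g|\le C^k\epsilon$, we obtain $|\mu|\le C^k\epsilon$ and the rest of (i). Part (ii) follows from $|c_j-g_j|\le C^{j+1}\sup|\Delta|$.

By Taylor's formula and (i), $F_x(X(u))=p^*+QK\mu+O(C^k\epsilon^2)$ uniformly in $\omega$. For the vector $v$ of Lemma 3.4(iii), Lemma 3.4(ii) therefore gives

$$\sum_{j<D}v_j^Tc_j=v^Tg+(\Gamma v)^T\mu+O(C^k\epsilon^2).$$

Only blocks with $j\ge k+h$ contribute to the middle term. By (3.1), it is at most $C^k/(k+h)!\le C^ke^{-\Lambda k}\epsilon$ in absolute value. For large $\Lambda$, the term $v^Tg$ dominates. □

## 4. Optimality conditions and the switching function

The optimality function of [13] is

$$\theta_C(u)=\min_{u'\in\mathbf U}\Big\{\langle\nabla J(u),u'-u\rangle+\tfrac12\|u'-u\|_2^2\Big\},$$

and $\theta_C^M$ is defined in the same way from $J^M$. By convexity, the zeros of $\theta_C^M$, called stationary points, are exactly the minimizers of $J^M$. For such a minimizer $u$, set

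$$\sigma(z)=\sum_{j\ge0}c_j\frac{z^j}{j!}.$$

Then $\nabla J^M(u)(t)=\sigma(1-t)$, and optimality gives

$$u_a(t)\,\sigma_a(1-t)=-|\sigma_a(1-t)|\quad\text{almost everywhere}.\tag{4.1}$$

We first show that every component of $\sigma$ retains some of the sampling noise.

LEMMA 4.1. *Let Assumptions 1–3 hold and let $\Lambda$ be large enough. On $\mathcal E_M$, for every minimizer and every $a$,*
$$\max_{j<k+2mh}|c_{j,a}|\ge C^{-k}\epsilon.$$

*Proof.* By (4.1), the monotonicity of $F_x$, and Lemma 3.5(i),

$$\sum_b\int_0^1|\sigma_b(1-t)|\,(1-|u_b^*(t)|)\,dt\le\langle\nabla J^M(u),u^*-u\rangle\le-\mathbb E^M[p^{*T}\Delta]\le C^k\epsilon^2.$$

Since $|c_j|\le C^{j+1}$, the terms of $\sigma$ of degree at least $D$ contribute at most $\epsilon^2$ on $[0,1]$. Apply Lemma 3.2 to the remaining polynomial, with $W=1-|u_b^*|$. This gives $|c_j|\le C^kj!\,\epsilon^2$ for $j<D$. By (3.1),

$$\sum_{j<k-h}|c_j|\le C^ke^{-\Lambda k}\epsilon.$$

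For large $\Lambda$, these blocks account for less than half of the lower bound in Lemma 3.5(iii). All other nonzero entries of $v\in V_a$ lie in component $a$ and have $j<k+2mh$. □

We now fix $\Lambda$. The next lemma is stated for Newton series so that it also covers Euler's method.

LEMMA 4.2. *Let $z_0,z_1,\ldots\in[0,1]$ and $\phi_j(z)=\prod_{i<j}(z-z_i)$. Suppose that $|b_j|\le C^{k+j}\epsilon$ for all $j$ and $\max_{j<k+2mh}|b_j|\ge C^{-k}\epsilon$. Then $f=\sum_jb_j\phi_j/j!$ has at most $k+O(k/\log k)$ zeros in $[0,1]$.*

*Proof.* Since $|\phi_j(z)|\le(1+|z|)^j$, the function $f$ is entire, and $|f|\le C^k\epsilon$ on $|z|=k$. Suppose $f$ has at least $\ell$ zeros in $[0,1]$, where $\ell\le D$. Dividing out $\ell$ of them and using the maximum principle gives

$$\max_{|z|=2}|f|\le\Big(\frac3{k-1}\Big)^{\ell}C^k\epsilon.$$

On $|z|=2$ we have $|\phi_{j+1}|\ge1$, and $\frac1{2\pi i}\oint_{|z|=2}\phi_l/\phi_{j+1}\,dz$ equals $1$ for $l=j$ and $0$ otherwise. Hence $|b_j|\le2\,j!\max_{|z|=2}|f|$.

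For $j<k+2mh$ we have $j!\le(3k)^{k+2mh}$. The assumed lower bound thus implies $k^{\ell-k-2mh}\le C^k$, that is, $\ell\le k+2mh+Ck/\log k$. This is less than $D$, so it bounds the total number of zeros. □

## 5. Asymptotic behavior of the approximate controls

### 5.1. Accumulation points and the number of switches

THEOREM 5.1. *Suppose that Assumptions 1–3 hold. Almost surely, for all large $M$, Problem $B_C^M$ has a unique minimizer $u_M$, which is bang-bang and is the only stationary point. Moreover, almost surely:*

(i) *The number $S_{M,a}$ of switches of each component satisfies*
$$S_{M,a}=k_M+O\Big(\frac{k_M}{\log k_M}\Big)\sim\frac{\log M}{2\log\log M}.$$

(ii) *$\|u_M-u^*\|_2^2\to m-\|u^*\|_2^2>0$, and $(u_M)$ has no accumulation point in $\mathcal L_2^m[0,1]$.*

(iii) *$J(u_M)-J(u^*)+|\theta_C(u_M)|\le M^{-1+o(1)}$.*

*Proof.* By the Borel–Cantelli lemma, $\mathcal E_M$ almost surely holds for all large $M$. Lemmas 3.5(ii), 4.1, and 4.2, with all $z_i=0$, show that each $\sigma_a$ has at most $k+O(k/\log k)$ zeros in $[0,1]$. By (4.1), every minimizer is bang-bang and obeys the upper bound in (i). The midpoint of two distinct bang-bang minimizers would be a minimizer that is not bang-bang. Uniqueness follows.

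For the lower bound, let $t_1,\dots,t_S$ be the switches of $u_{M,a}$, so that $S<D$. Put $q(t)=\prod_i(t-t_i)$ and $w=u_{M,a}-u_a^*$. Then $qu_{M,a}=\pm|q|$ with a fixed sign, and so

$$\int_0^1|q|\,(1-|u_a^*|)\le\Big|\int_0^1qw\Big|.\tag{5.1}$$

The left side is at least $C^{-k}$ by Lemma 3.2, since $q$ is monic. The coefficients of $q$ in powers of $1-t$ have absolute sum at most $2^S$. By Lemma 3.5(i), the right side is therefore at most $C^kS!\,\epsilon\le C^kS!/k!$. Hence $k!/S!\le C^k$. If $S<k$, then $k!/S!\ge(k/e)^{k-S}$, which forces $k-S=O(k/\log k)$.

Part (ii) follows from $\|u_M\|_2^2=m$ and the weak convergence in Proposition 2.2.

For (iii), equations (2.1)–(2.3) give $\mathbb E^P[p^{*T}\Delta]=0$ and $\nabla J(u^*)=0$. Thus both $J(u_M)-J(u^*)$ and $\|\nabla J(u_M)\|_2^2$ are at most $C\sup|\Delta|^2\le C^k/M$. Finally, $|\theta_C|\le\frac12\|\nabla J\|_2^2$. □

For $m=1$, Assumption 3 says exactly that $u^*$ is not bang-bang. Proposition 2.2 and Theorem 5.1 then give the dichotomy stated in section 1.

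### 5.2. Location of the switches

THEOREM 5.2. *Suppose that Assumptions 1–3 hold and that $|u_a^*|<1$ almost everywhere. Almost surely, the empirical distribution of the switches of $u_{M,a}$ converges weakly to $dt/(\pi\sqrt{t(1-t)})$.*

*Proof.* Keep $q,w,S$ from the preceding proof. Write $q(t)=\sum_{j\le S}b_jT_j(2t-1)$, where $|b_j|\le2$. We split this sum at $\ell=k-\lceil k/\sqrt{\log k}\rceil$. By Theorem 5.1(i), $0\le S-\ell=o(S)$.

By Lemmas 3.2 and 3.5(i), the terms with $j<\ell$ contribute to $|\int qw|$ at most

$$C^k\ell!\,\epsilon\le C^k(e/k)^{k-\ell}\le4^{-S}.$$

For the other terms, fix $R>1$. On the ellipse $2t-1=(z+z^{-1})/2$, $|z|=R$, each factor of $q$ has modulus at most $(R+1)^2/(4R)$. Cauchy's estimate gives, for $j\ge\ell$,

$$|b_j|\le2R^{-j}\Big(\frac{(R+1)^2}{4R}\Big)^S\le2\cdot4^{-S}R^{S-\ell}(1+1/R)^{2S}.$$

Letting $M\to\infty$ and then $R\to\infty$ shows that $\limsup|\int qw|^{1/S}\le1/4$. By (5.1) and the last part of Lemma 3.2, $\limsup\|q\|_\infty^{1/S}\le1/4$. Proposition 3.3 applies. □

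The limiting density of switches does not depend on $u^*$. The sampled control represents $u^*$ through the relative lengths of its positive and negative arcs, as in pulse-width modulation.

## 6. The time-discretized problem

The consistency theorem for Euler's method in [13] permits any number of steps $\mathcal N(M)\to\infty$. We show that the growth of $\mathcal N(M)$ decides whether the controls converge.

Let $u$ take the constant value $u^{(r)}\in[-1,1]^m$ on $[1-(r+1)/N,\,1-r/N)$, for $0\le r<N$. The Euler terminal state is

$$X_N(u)=(I+A/N)^N\iota+\frac1N\sum_{r<N}(I+A/N)^rBu^{(r)}.$$

**Problem $B_C^{MN}$:** Minimize $J^{MN}(u)=\mathbb E^M[F(X_N(u))]$ over these controls.

ASSUMPTION 4. *The cost is $F(x,\omega)=|x|^2/2$. The initial state $\iota$ is independent of $(A,B)$, has mean zero, and has a nonsingular covariance matrix.*

Under this assumption the zero control minimizes the expected cost both before and after time discretization. There is thus no discretization bias in the control, $u^*=0$, and Assumption 3 holds.

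THEOREM 6.1. *Suppose that Assumptions 1, 2, and 4 hold. Let $\mathcal N(M)\to\infty$ be deterministic, and let $\hat u_M$ be any minimizer of Problem $B_C^{M\mathcal N(M)}$. Almost surely:*

(i) *If $\limsup\mathcal N(M)/k_M<1$, then $\|\hat u_M-u^*\|_\infty\to0$.*

(ii) *If $\kappa=\liminf\mathcal N(M)/k_M\in(1,\infty]$, then $\liminf\|\hat u_M-u^*\|_2^2\ge1-1/\kappa$, and $(\hat u_M)$ has no accumulation point in $\mathcal L_2^m[0,1]$.*

*Both statements also hold along any deterministic subsequence of sample sizes.*

*Proof.* Write $N=\mathcal N(M)$. By the binomial theorem,

$$X_N(u)-X_N(0)=\sum_jA^jB\,\mu_j^N(u),\qquad\mu_j^N(u)=N^{-j-1}\sum_{r<N}\binom rju^{(r)},$$

and $|\mu_j^N(u)|\le\sqrt m/j!$. Put $p_N^*=(I+A/N)^N\iota$. For large $N$, the matrix $(I+A/N)^N$ and its inverse are uniformly bounded. Given $(A,B)$, the vector $p_N^*$ is therefore centered, with covariance uniformly bounded below. Assumption 2 implies $\mathbb E^P|K_dv|^2\ge C^{-d}|v|^2$. Hence $p_N^*$ satisfies (2.3) and Assumption 2, uniformly in $N$.

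The proofs of Lemmas 3.4–3.5 use only these properties, the bounds in Assumption 1, and comparison of the sampled cost with its value at $u^*$. Both lemmas thus hold with $X_N,\mu_j^N,p_N^*$ in place of $X,\mu_j,p^*$. In particular, almost surely for large $M$,

$$|\mu_j^N(\hat u_M)|\le C^k\epsilon\qquad(j<D).\tag{6.1}$$

For (i), let $N\le(1-\eta)k$ with $\eta>0$. Binomial inversion gives

$$\hat u_M^{(r)}=\sum_{j<N}(-1)^{j-r}\binom jrN^{j+1}\mu_j^N(\hat u_M).$$

Hence $\|\hat u_M\|_\infty\le C^kN^N\epsilon\le M^{-\eta/2+o(1)}$.

For (ii), take $z_i=i/N$ for $i<N$ in Lemma 4.2. Then

$$\frac{\partial J^{MN}}{\partial u^{(r)}}(\hat u_M)=\frac1N\sum_{j<N}c_j\frac{\phi_j(r/N)}{j!}.$$

Eventually $N\ge k+2mh$. By Lemma 3.5(ii)–(iii), the hypotheses of Lemma 4.2 then hold with $b_j=c_{j,a}\mathbf 1_{j<N}$ for at least one $a$. That component of the derivative is nonzero for all but $(1+o(1))k$ values of $r$. At each such $r$, optimality forces $|\hat u_{M,a}^{(r)}|=1$. Therefore

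$$\|\hat u_M\|_2^2\ge1-(1+o(1))\,k/N.$$

For fixed $j$, we have $\mu_j(\hat u_M)-\mu_j^N(\hat u_M)=O(1/N)$. By (6.1), all moments of $\hat u_M$ tend to zero, so $\hat u_M\to0$ weakly. The only possible accumulation point is $0$, and the norm bound excludes it. □

## 7. Example: the harmonic oscillator

We take the oscillator ensemble of [13, section 7.1], remove the control penalty, and make the initial state random. Identify $\mathbb R^2$ with $\mathbb C$, with inner product $x\cdot y=\operatorname{Re}(\bar xy)$.

Let $\omega=(\lambda,\iota)$, where the frequency $\lambda$ is uniform on $[0,\delta]$, $\delta>0$. Let $\iota$ be bounded and independent of $\lambda$, with

$$\mathbb E^P\iota=\mathbb E^P\iota^2=0,\qquad\mathbb E^P|\iota|^2=s^2>0.$$

An initial state of amplitude $s$ and uniformly random phase is an example. Fix a real control $u^*$ with $\|u^*\|_\infty<1$.

**Problem $O_C$:** Minimize (1.1) over real controls with $|u|\le1$, where

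$$\dot x=i\lambda x+u,\qquad x(0)=\iota,\qquad F(x,\omega)=\frac12\Big|x-\int_0^1e^{i\lambda(1-t)}u^*(t)\,dt\Big|^2.$$

The minimizer is $u^*$, and $p^*=e^{i\lambda}\iota$. Assumptions 1 and 3 are immediate, and Assumption 2 follows from Proposition 2.1. The proof of that proposition, with complex coefficients, also covers two inputs $u_1+iu_2$. Section 5 therefore applies to both versions, as does section 6 when $u^*=0$.

For one input we can say more. Let $u_M$ be a measurable choice of sampled minimizer. Let $S_M$ be its number of switches, with $S_M=\infty$ if it is not a bang-bang step function. Define

$$G=\exp\Big(\frac1\pi\int_0^1\frac{\log\cos(\pi u^*(t)/2)}{\sqrt{t(1-t)}}\,dt\Big),\qquad\vartheta_j=\frac{G\sqrt{\pi M}}{s}\cdot\frac{(\delta/8)^j}{j!}.$$

THEOREM 7.1. *For Problem $O_C$, with $Z$ a standard normal variable,*
$$\lim_{M\to\infty}\ \sup_{j\ge0}\big|\mathbb P(S_M\le j)-\mathbb P(|Z|>\vartheta_j)\big|=0.$$
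*If $\ell_M$ is the least $j\ge1$ with $\vartheta_j\le\sqrt j$, then $\mathbb P(S_M\in\{\ell_M,\ell_M+1\})\to1$.*

In a basis that diagonalizes $J$, the sample prescribes a value for each coefficient of $u-u^*$. We show that $S_M$ is, with high probability, the first index at which the control bound makes that value unattainable.

### 7.1. Diagonalization

We use the time variable $\tau=2t-1$, and from now on inner products and norms refer to $[-1,1]$. Differences of admissible controls have $\mathcal L_2$-norm less than $3$.

Let $L_j$ be the orthonormal Legendre polynomials and $U_j$ the Chebyshev polynomials of the second kind. Then $\|L_j\|_\infty=\sqrt{j+1/2}$, and

$$L_j=\kappa_jU_j+\text{terms of lower degree},\qquad\kappa_j=\sqrt{j+\tfrac12}\,\binom{2j}{j}4^{-j}\to\pi^{-1/2}.$$

Put $c=\delta/2$. The prolate spheroidal functions $\psi_j$ [17] form an orthonormal basis of eigenfunctions of $-\frac d{d\tau}(1-\tau^2)\frac d{d\tau}+c^2\tau^2$. Their eigenvalues satisfy $j(j+1)\le\chi_j\le j(j+1)+c^2$, the function $\psi_j$ has the parity of $j$, and

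$$\int_{-1}^1e^{-icx\tau}\psi_j(\tau)\,d\tau=(-i)^j\nu_j\psi_j(x),\qquad\nu_j>0.$$

Widom's asymptotic formula [18] for the sinc-kernel eigenvalues $c\nu_j^2/(2\pi)$ is equivalent to $\nu_j\sim\pi(c/4)^j/j!$ as $j\to\infty$.

Adding $\psi_j$ to the control changes the terminal state by $r_jf_j$, where

$$f_j=\sqrt2\,(-i)^je^{i\lambda/2}\psi_j(\lambda/\delta),\qquad r_j=\frac{\nu_j}{2\sqrt2}\sim\frac{\pi}{2\sqrt2}\,\frac{(\delta/8)^j}{j!}.\tag{7.1}$$

By parity, the $f_j$ are orthonormal for $\mathbb E^P[f\cdot f']$. From (7.1) we also get

$$\frac{r_l}{r_j}\le\frac{C^{l-j}}{l\,(l-j-1)!}\qquad(j<l).\tag{7.2}$$

Write $\beta_{jl}=\langle\psi_j,L_l\rangle$, and choose signs so that $\beta_{jj}\ge0$.

LEMMA 7.2. *We have $\sum_l(|\beta_{jl}|+|\beta_{lj}|)\le C$, $\|\psi_j\|_\infty\le C\sqrt{j+1}$, and $\|\psi_j-L_j\|_2\to0$. For fixed $R\ge1$, large $d$, and $j<d$,*

$$\sum_{l\ge d}R^{l-d}|\beta_{jl}|+\Big(\sum_{l\ge d}\beta_{lj}^2\Big)^{1/2}\le\frac{C_R}{d(d-j)}.\tag{7.3}$$

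*Proof.* The two differential equations give

$$(\chi_j-l(l+1))\beta_{jl}=c^2\langle\tau^2\psi_j,L_l\rangle.$$

Together with $|\beta_{jl}|\le1$, this yields $|\beta_{jl}|\le C/(|j-l|(j+l+1))$ for $j\ne l$. The first three claims follow. The same identity and Bessel's inequality bound the second term in (7.3).

For the first term, let $b_l=(\sum_{i\ge l}\beta_{ji}^2)^{1/2}\le1$. Multiplication by $\tau^2$ is a contraction that raises polynomial degrees by two. The identity therefore gives, for large $d$,

$$b_l\le\frac{2c^2}{d(d-j)}\,b_{l-2}\qquad(l\ge d).$$

Iterating and summing a geometric series completes the proof. □

Expanding one basis in the other, we obtain for $\|w\|_2\le3$

$$\sum_{j<d}|\langle w,L_j\rangle|\le C\sum_{j<d}|\langle w,\psi_j\rangle|+\frac{C\log d}{d},\tag{7.4}$$

and the same inequality with the two bases interchanged.

### 7.2. The attainable range of a coefficient

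Set $\rho=2G/\sqrt\pi$. Let $I_d$ be the set of values $\langle u-u^*,L_d\rangle$ taken by admissible $u$ with $\langle u-u^*,L_j\rangle=0$ for all $j<d$.

LEMMA 7.3. *The set $I_d$ is a compact interval whose endpoints tend to $\pm\rho$.*

*Proof.* For admissible $u$ and $|z|<1$, define

$$H_u(z)=\exp\sum_{j\ge1}\langle u,U_{j-1}\rangle z^j.$$

The imaginary part of the exponent is the Poisson integral of the odd function equal to $\frac\pi2u(\cos\theta)$ on $(0,\pi)$. Thus $u\mapsto H_u$ is a bijection onto the analytic functions with positive real part, real Taylor coefficients, and value $1$ at the origin.

By the Herglotz theorem, these are the functions $1+2\sum_{j\ge1}\hat\varrho_jz^j$, where $\hat\varrho_j$ are the moments of a symmetric probability measure $\varrho$ on the circle. Let $\varrho^*$ correspond to $u^*$. The constraints defining $I_d$ say that $\hat\varrho_j=\hat\varrho_j^*$ for $j\le d$. Under them,

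$$\langle u-u^*,L_d\rangle=2\kappa_d(\hat\varrho_{d+1}-\hat\varrho_{d+1}^*).$$

We use two classical facts about the Verblunsky coefficients $\alpha_j\in(-1,1)$ of $\varrho^*$; see [16, Chapters 1–3]. By Verblunsky's formula, the possible values of $\hat\varrho_{d+1}-\hat\varrho_{d+1}^*$ are

$$(x-\alpha_d)\prod_{j<d}(1-\alpha_j^2),\qquad x\in[-1,1].$$

By Szegő's theorem, $\prod_{j\ge0}(1-\alpha_j^2)$ is the geometric mean of the density of the absolutely continuous part of $\varrho^*$ with respect to $d\theta/2\pi$.

This density is $\operatorname{Re}H_{u^*}=|H_{u^*}|\cos(\frac\pi2u^*(\cos\theta))$. The function $\log H_{u^*}$ lies in the Hardy space $H^2$ and vanishes at $0$, so $\log|H_{u^*}|$ has mean zero. The infinite product is therefore $G>0$. In particular $\alpha_d\to0$, and the claim follows. □

In the next two lemmas all objects may vary along a sequence on which $d\to\infty$. Limits are taken along that sequence.

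LEMMA 7.4. (i) *If $u$ is admissible and $\sum_{j<d}|\langle u-u^*,\psi_j\rangle|=o(d^{-1/2})$, then $\limsup|\langle u-u^*,\psi_d\rangle|\le\rho$.*

(ii) *Let $(e_j)$ be either $(\psi_j)$ or $(L_j)$. If $\sum_{j<d}|z_j|=o(d^{-1/2})$ and $\limsup|z_d|<\rho$, then there are controls $v$ with $\limsup\|v\|_\infty<1$ and $\langle v-u^*,e_j\rangle=z_j$ for $j\le d$.*

*Proof.* For (i), let $w=u-u^*$ and $e=\sum_{j<d}\langle w,L_j\rangle L_j$. By (7.4), $\|e\|_\infty\to0$. The control $u^*+b(w-e)$ is admissible for $b=1-\|e\|_\infty/(1-\|u^*\|_\infty)$. Hence $b\langle w,L_d\rangle\in I_d$, with $b\to1$. Now use Lemma 7.3 and $\|\psi_d-L_d\|_2\to0$.

For (ii), let $u^*+w$ realize the endpoint of $I_d$ that has the sign of $z_d$, or either endpoint if $z_d=0$. Put $b=z_d/\langle w,e_d\rangle$, so that $b\ge0$ eventually and $\limsup b<1$. Take

$$v=u^*+bw+\sum_{j<d}(z_j-b\langle w,e_j\rangle)e_j.$$

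The last sum tends to zero uniformly, by Lemma 7.2 and the interchanged form of (7.4). Also, $\|u^*+bw\|_\infty\le b+(1-b)\|u^*\|_\infty$. □

### 7.3. The exact number of switches

LEMMA 7.5. *Let $u$ be admissible, and let $\varphi$ be a real entire function with $u\varphi=-|\varphi|$ almost everywhere on $[-1,1]$. Put $y_j=\langle u-u^*,\psi_j\rangle$ and $a_j=\langle\varphi,\psi_j\rangle$, and define $\zeta_j$ by $a_j=r_j^2(y_j-\zeta_j)$. Suppose that*

$$\limsup|\zeta_{d-1}|<\rho<\liminf|\zeta_d|,\tag{7.5}$$

$$r_j|\zeta_j|\le C\,2^{|j-d|}\,r_l|\zeta_l|\qquad(j\ge0,\ l\in\{d-1,d\}).\tag{7.6}$$

*Then eventually $u$ is bang-bang with exactly $d$ switches.*

*Proof.* Put $\mathcal A=r_d^2|\zeta_d|$. From (7.2), (7.5), (7.6), and $|y_j|\le3$ we obtain, for $l\in\{d-1,d\}$ and fixed $R\ge1$,

$$\sum_{j<l}|\zeta_j|\le\frac{C|\zeta_l|}d,\qquad\mathcal A\le\frac{Cr_{d-1}^2|\zeta_{d-1}|}d,\qquad\sum_{j>d}R^{j-d}|a_j|\le\frac{C_R\mathcal A}d.\tag{7.7}$$

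Also $|a_d|\le C\mathcal A$.

*Step 1: the size of $\varphi$.* Lemma 7.4(ii), at index $d-1$, gives $v$ with $\limsup\|v\|_\infty<1$ and $\langle v-u^*,\psi_j\rangle=\zeta_j$ for $j<d$. Then

$$(1-\|v\|_\infty)\|\varphi\|_1\le\langle\varphi,v-u\rangle\le-\sum_{j<d}\frac{a_j^2}{r_j^2}+3\sum_{j\ge d}|a_j|\le C\mathcal A.$$

Thus $\|\varphi\|_1\le C\mathcal A$, and $|a_j|\le C\sqrt d\,\mathcal A$ for $j\le d$. For $j<d$ it follows that

$$|y_j-\zeta_j|\le Cd^{-1/2}|\zeta_{d-1}|\,(r_{d-1}/r_j)^2.$$

With (7.2) and (7.7), this gives

$$y_{d-1}=(1+o(1))\zeta_{d-1},\qquad\sum_{j<d-1}|y_j|\le C/d.\tag{7.8}$$

*Step 2: $|a_d|\ge\mathcal A/C$.* We have $|a_d|/\mathcal A=|1-y_d/\zeta_d|$, which is at least $1/2$ when $|\zeta_d|\ge6$. Along a subsequence with $|\zeta_d|<6$, (7.7) and (7.8) give $\sum_{j<d}|y_j|\le C/d$. Lemma 7.4(i) then gives $\limsup|y_d|\le\rho$, and the claim follows from (7.5).

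*Step 3: at most $d$ switches.* Let $\varphi_l=\langle\varphi,L_l\rangle=\sum_ja_j\beta_{jl}$. We claim that, for fixed $R\ge2$,

$$\varphi_d=a_d+o(\mathcal A),\qquad\sum_{l>d}R^{l-d}|\varphi_l|=o(\mathcal A).\tag{7.9}$$

Indeed, $\beta_{dd}\to1$. By (7.3), applied at $d$ and $d+1$, the remaining terms with $j\le d$ contribute $O(\mathcal A\,d^{-1/2}\log d)$. For $j>d$, Lemma 7.2 gives $\sum_lR^{l-d}|\beta_{jl}|\le C_RR^{j-d}$. By (7.7), these terms contribute $O(\mathcal A/d)$.

Now expand $\varphi=\sum_ls_lU_l$, where $s_l=\frac2\pi\int\varphi\,U_l\sqrt{1-\tau^2}\,d\tau$. The series converges on $\mathbb C$ because $\varphi$ is entire. Since $|U_l|\sqrt{1-\tau^2}\le1$, we have $|s_l|\le C\mathcal A$. For the same reason, the coefficients of each $L_j$ in the basis $U_0,\dots,U_j$ are at most $1$ in absolute value. Hence (7.9) gives

$$s_d=\kappa_da_d+o(\mathcal A),\qquad\sum_{l>d}R^{l-d}|s_l|=o(\mathcal A).$$

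On the ellipse $\tau=(z+z^{-1})/2$, $|z|=R$, the formula $U_l(\tau)=(z^{l+1}-z^{-l-1})/(z-z^{-1})$ shows that $|U_l/U_d|\le2R^{l-d}$. There, by Step 2,

$$\Big|\frac{\varphi}{s_dU_d}-1\Big|\le\frac C{R-1}+o(1),$$

with $C$ independent of $R$. For a large fixed $R$, Rouché's theorem shows that $\varphi$ has exactly $d$ zeros inside the ellipse. So $u$ is bang-bang with at most $d$ switches.

*Step 4: at least $d$ switches.* By (7.4), (7.5), (7.8), and Lemma 7.2, the Legendre coefficients of $u-u^*$ satisfy the hypotheses of Lemma 7.4(ii) at index $d-1$. Hence some $v$ with $\|v\|_\infty<1$ has the same moments as $u$ up to degree $d-1$.

If $u$ had fewer than $d$ switches, a nonzero polynomial $q$ of degree less than $d$ would satisfy $qu=|q|$. Then $\|q\|_1=\langle q,u\rangle=\langle q,v\rangle<\|q\|_1$, a contradiction. □

*Proof of Theorem 7.1.* Let $\varphi$ be the gradient of $J^M$ at $u_M$ in $\mathcal L_2[-1,1]$. It is entire, and $u_M\varphi=-|\varphi|$. In the notation of Lemma 7.5,

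$$a_j=r_j\,\mathbb E^M[f_j\cdot(p^*+\Delta)],\qquad\mathbb E^P[f_j\cdot\Delta]=r_jy_j.$$

Therefore $W_j:=r_j\zeta_j\sqrt{2M}/s$ satisfies

$$W_j=Z_j-\frac{\sqrt{2M}}s(\mathbb E^M-\mathbb E^P)[f_j\cdot\Delta],\qquad Z_j=-\frac{\sqrt{2M}}s\,\mathbb E^M[f_j\cdot p^*].$$

Each $Z_j$ has mean $0$ and variance $1$. On $\mathcal E_M$, Lemma 3.5(i) gives

$$|(\mathbb E^M-\mathbb E^P)[f_j\cdot\Delta]|\le C^k\epsilon\,|(\mathbb E^M-\mathbb E^P)[K^Tf_j]|+C\sqrt{j+1}\,\epsilon^2.$$

A variance computation gives $\mathbb E|(\mathbb E^M-\mathbb E^P)[K^Tf_j]|\le C^k\epsilon$. Hence

$$\mathbb E\big[|W_j-Z_j|\mathbf 1_{\mathcal E_M}\big]\le C^k\epsilon\sqrt{j+1}.\tag{7.10}$$

Write $\ell=\ell_M$. Then $\ell\to\infty$, and $\ell\le D$ by (3.1). Moreover, $\vartheta_{\ell-1}>\sqrt{\ell-1}$ and $\vartheta_{\ell+1}\le C/\sqrt\ell$.

Let $|j-\ell|\le1$. Since $|f_j\cdot p^*|\le C\sqrt k$, the Berry–Esseen theorem and (7.10) show that the distribution function of $W_j$ converges uniformly to that of $Z$. By (7.1) and the definition of $\rho$,

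$$|\zeta_j|/\rho=(1+o(1))\,|W_j|/\vartheta_j,\tag{7.11}$$

where the $o(1)$ is deterministic.

Fix $\eta\in(0,1/2)$. Let $\mathcal F_M$ be the part of $\mathcal E_M$ on which

- $|W_j|\le2^{|j-\ell|}/\eta$ for all $j\ge0$;
- $|W_j|\ge\eta$ for $|j-\ell|\le1$;
- $|W_\ell|/\vartheta_\ell\notin[1-\eta,1+\eta]$.

Markov's inequality and (7.10) control the first condition. The normal approximation controls the other two, since $\mathbb P(|Z|/\vartheta\in[1-\eta,1+\eta])\le C\eta$ uniformly in $\vartheta>0$. Thus $\limsup\mathbb P(\mathcal F_M^c)\le C\eta$.

On $\mathcal F_M$, put $d=\ell$ if $|W_\ell|>\vartheta_\ell$, and $d=\ell+1$ otherwise. Along any sequence of outcomes in the events $\mathcal F_M$, the first two conditions give (7.6), and all three together with (7.11) give (7.5). By Lemma 7.5, $S_M=d$ throughout $\mathcal F_M$ for large $M$. Letting $\eta\to0$ yields

$$\mathbb P(S_M\in\{\ell,\ell+1\})\to1,\qquad\mathbb P(S_M=\ell)-\mathbb P(|Z|>\vartheta_\ell)\to0.$$

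Finally, $(\vartheta_j)$ is log-concave in $j$. Hence $\min_{j<\ell}\vartheta_j=\min(\vartheta_0,\vartheta_{\ell-1})\to\infty$, while $\max_{j>\ell}\vartheta_j=\vartheta_{\ell+1}\to0$. This gives the uniform statement. □

As an illustration, take the frequency range $\delta=2\pi$ of [13], with $s=1$ and $u^*=0$. At $M=10^6$, the limiting formula assigns probability about $0.56$ to six switches and $0.39$ to seven. We have not bounded its error at finite $M$. Because the count grows so slowly and $\theta_C(u_M)$ tends to zero quickly, a sequence of computed solutions can appear to confirm a bang-bang optimum when the true optimal control is identically zero.
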